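# Self-Enforcing Random Access in Unknown Networks Using Noisy Carrier Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which operating points selfish nodes can sustain in a random access network whose size and topology they do not know. The nodes are anonymous and saturated, share a slot counter, and interfere according to a connected undirected graph. A transmitting node receives an exact acknowledgement. A silent node reads a carrier sensor whose statistics it knows and whose errors are independent across nodes and slots. We ask for one protocol under which, in every network, no unilateral deviation raises a node's long-run throughput. We prove that an operating rule can be sustained if and only if no node gains by posing as a subnetwork whose readings it can generate from its own. Consequently, with identical imperfect sensors, the sum of any common strictly increasing, strictly concave utility can be maximized over the whole capacity region. Unequal imperfect sensors sustain a weighted proportionally fair point. With perfect sensors and no side information, the best throughput guarantee at maximum degree $\Delta$ falls from $1/(\Delta+1)$ to exactly $2^{-\Delta}$. Given a bound on the network size and a suitable range of sensing errors, approximate enforcement takes polynomially many slots.

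## I. Introduction

A wireless node usually knows little about the network around it. It can sense whether its channel is busy, but not who is transmitting or how many competitors it has. If every node pursues its immediate throughput, the network collapses. A basic question is whether such limited observations can support efficient reciprocal behavior among selfish nodes.

Su and van der Schaar [1] approached this question through conjectures. Each node believes that its contention rises with its own transmission probability, and it optimizes against that belief. They showed that such beliefs stabilize essentially the whole single-cell throughput region, and they extended the method to ad-hoc networks. The beliefs, however, are correct only at the equilibrium. If one node transmits in every slot, the best response algorithm of [1] makes its neighbors halve their probabilities at each stage, so its throughput tends to one. The detection and prevention of misbehavior was left open.

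This paper settles that problem for symmetric interference, unilateral deviations and long-run throughput. Punishing excessive transmission is not enough. In an unknown network, a greedy node can behave exactly like several obedient nodes and collect all of their shares.

We make three contributions. First, we characterize the sustainable operating rules for every countable class of networks, sensors and side information (Theorem 1). The only obstacle is *impersonation*, in which a node replaces itself by a subnetwork that it can simulate exactly.

Second, we show that sensing noise separates efficiency from collapse. One imperfect sensor cannot produce the readings of two independent copies of itself. Identical imperfect sensors, however accurate, therefore sustain utility-optimal scheduling on all connected graphs, with no identities and no bound on the network size (Theorem 7). A perfect reading can be copied, and the best guarantee is then exponentially small in the degree (Theorem 8).

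Third, we quantify the effect for networks of bounded size. The error probabilities need only lie in a known range, and the required horizon is inversely proportional to the smallest false alarm probability, up to logarithmic factors (Theorem 9).

Section II gives the model and reviews earlier work. Section III proves the characterization, Section IV derives its consequences, and Section V treats finite horizons. Section VI concludes.

## II. System Description and Sustainability

### A. System Model

A *network* $G$ is a finite connected undirected graph with at least two nodes. Node $k$ has neighbor set $I_k$, degree $d_k=|I_k|$, and a *type*. The type consists of a sensor $W_k$ and any side information the node has. A *sensor* is a channel from $\{0,1\}$ to a finite alphabet with $W_k(\cdot|0)\ne W_k(\cdot|1)$. It is *perfect* if its output determines its input, and *imperfect* otherwise.

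Time is slotted, the nodes share the slot counter, and every node always has a packet. In each slot the nodes simultaneously decide whether to transmit. Let $b_k=1$ if some node of $I_k$ transmits, and $b_k=0$ otherwise.

- If $k$ transmits, it succeeds exactly when $b_k=0$, and the acknowledgement reveals $b_k$.
- If $k$ is silent, it receives a reading drawn from $W_k(\cdot|b_k)$. Given the actions, readings are independent across nodes and slots.

There is no other communication. A node may change its behavior arbitrarily, but it cannot change its sensor. Computation is unrestricted.

A *class* $\mathscr G$ is a countable collection of networks, up to type-preserving isomorphism. It lists the networks considered possible. An *operating rule* $\mu$ assigns to each $G\in\mathscr G$ a distribution $\mu_G$ of the set $A$ of transmitting nodes, invariantly under isomorphisms. The throughput of $k$ is

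$$u_k(\mu_G)=\mu_G\{A:\ k\in A,\ A\cap I_k=\emptyset\}.$$

Product distributions give the throughput $p_k\prod_{i\in I_k}(1-p_i)$ studied in [1]. Distributions on independent sets, which we call *schedules*, give the *capacity region*. No protocol can exceed this region, because the successful nodes in a slot form an independent set.

### B. Existing Solutions

For obedient nodes, adaptive CSMA approaches the utility optimum on general graphs [2], [3]. The closest results for selfish nodes concern a single cell. The protocols of [4] and [5] measure the throughput of each station separately. Phan, Park and van der Schaar [6] use only channel feedback, but the number of nodes is known. They handle constant deviations under private signals and arbitrary deviations under public signals. In repeated games on uncertain networks, Nava and Piccione [7] obtain efficiency when each player knows and observes its opponents.

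Unknown participants permit Sybil attacks [8]. Afek, Rafaeli and Sulamy [9] show that simulating a subnetwork destroys equilibria of message-passing algorithms. Mazorra and Della Penna [10] show that Sybil-proof sharing of a reward gives each of $n$ claimants at most $2^{1-n}$. The upper bound in Theorem 8 is their halving argument. Existing wireless defenses exploit multiple channels [11], [12] or received signal strength [13]. Our test uses one channel and the sensing errors themselves.

Several ingredients of our proof are known. Statistical review followed by punishment goes back to Radner [14]. Undetectable mimicry is a standard constraint on belief-free equilibria [15]. Signaling by transmission and silence is standard in beeping networks [16], and local broadcast is known to prevent equivocation [17]. Sensors are compared in Blackwell's order [18]. The principle that processing cannot create information also underlies peer prediction [19] and the analysis of duplicated evidence in [20]. To our knowledge, the characterization below and the efficiency that it derives from sensing noise are new.

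### C. Sustainable Operating Rules

A *protocol* is a randomized rule that selects a node's action from its type and its own history. All nodes run the same protocol with independent coins.

**Definition 1.** A protocol *sustains* $\mu$ on $\mathscr G$ if the following hold for every $G\in\mathscr G$.

1. When all nodes comply, the empirical distribution of the transmitting set converges to $\mu_G$ almost surely.
2. When one node $k$ uses any other strategy, which may depend on $G$, its expected throughput over the first $T$ slots has upper limit at most $u_k(\mu_G)$.

The protocol is thus an ex post equilibrium. Unlike a conjectural equilibrium, it remains optimal for a node that knows both the network and the true reactions of its competitors.

## III. Distributed Learning with Verified Conjectures

We first identify the deviations that cannot be detected. We then construct a protocol against which no other deviation does better.

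### A. Individual Behavior

**Definition 2.** A *replacement* of node $k$ in $G$ is a graph $H$ obtained as follows. Delete $k$. Add a set $P$ of *phantoms*, with arbitrary types and arbitrary edges among themselves. Join every node of a subset $S\subseteq P$, called the *front*, to every node of $I_k$.

A replacement is an *impersonation* if $H\in\mathscr G$, $S\neq\emptyset$, and some channel $\Gamma$ satisfies

$$\sum_y W_k(y|b)\,\Gamma(z|y)=\prod_{s\in S}W_s(z_s|b)\qquad\text{for all } b \text{ and } z=(z_s)_{s\in S}. \tag{1}$$

Condition (1) says that one reading of $k$ suffices to generate independent readings for the whole front.

**Theorem 1.** *An operating rule $\mu$ can be sustained on a class $\mathscr G$ if and only if*

$$\mu_H\{A:\ A\cap S\ne\emptyset,\ A\cap I_k=\emptyset\}\le u_k(\mu_G) \tag{2}$$

*for every $G\in\mathscr G$, every node $k$ of $G$, and every impersonation $H$ of $k$ with front $S$. In that case the protocol can be chosen so that, for each $G$ and $k$, the expected throughput over $T$ slots is at most $u_k(\mu_G)+o(1)$ uniformly over the strategies of $k$.*

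*Proof of necessity:* Let $k$ run the protocol internally for every phantom, and let it transmit exactly when some member of $S$ does.

The observations of $P\setminus S$ depend only on phantom actions, so $k$ can generate them. If $k$ transmits, it learns $b_k$ and can also generate the observations of $S$. If $k$ is silent, all of $S$ is silent, and $k$ applies $\Gamma$ to its reading to obtain $z$. A member $s$ of $S$ receives $z_s$ if no adjacent phantom transmits, and a fresh sample from $W_s(\cdot|1)$ otherwise.

The resulting play has the law of compliant play on $H$. By Definition 1 and bounded convergence, the expected throughput of $k$ tends to the left side of (2). ∎

Sufficiency occupies the rest of this section. Until the final step we assume that $\mathscr G$ is finite and that its networks have at most $N$ nodes. We construct a protocol of fixed length, called an *epoch*, which runs Algorithms 1, 2 and 3 in order. When $k$ deviates, the other nodes are called *honest*.

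### B. A Topology Learning Algorithm

The algorithms use four conventions.

*Load.* A *window* is a block of consecutive slots, of length $L$ unless stated otherwise. The *true load* of node $i$ in a window is the average of $b_i$. Since $W_i(\cdot|0)\ne W_i(\cdot|1)$, there is a function $h_i$ with $\sum_yW_i(y|b)h_i(y)=b$ for $b=0,1$. Node $i$ records $b_i$ when it transmits and $h_i(y)$ when it reads $y$. Its *measured load* is the average of these records. The errors are bounded martingale differences. By the Azuma–Hoeffding inequality, any fixed error in the load has probability exponentially small in the window length, whatever the nodes do. A measurement is *accurate* if its error is less than $1/6$.

*Flooding.* A flood over a finite list of messages has $N$ rounds, each with one window per message. A node transmits throughout the windows of the messages it holds. It acquires a message if its measured load in that window exceeds $1/2$. With compliance and accuracy, every node ends with the union of the initial messages.

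*Maps.* Nodes draw names from $\{1,\dots,M\}$. A *fact* is a statement "$v$ has type $\theta$" or "$v$ and $w$ are adjacent", where $v\ne w$ are names and $\theta$ is a type occurring in $\mathscr G$. A *map* is a network of $\mathscr G$ whose nodes are distinct names. We identify a map with its set of true facts.

*Alarms.* An *alarmed* node transmits in every remaining slot of the epoch. Once a neighbor of $k$ is alarmed, $k$ earns nothing more in that epoch.

**Algorithm 1: Learning and confirming a map (at node $i$)**

1. Draw a uniform random name, also denoted $i$.
2. Use one window per name, and transmit in window $i$. Start with the fact giving the type of $i$. Add "$i$ and $v$ are adjacent" for each $v\neq i$ whose window has measured load above $1/2$.
3. Flood the facts, and call the resulting set $H_i$. Become alarmed unless $H_i$ is a map.
4. Use one window for each pair $(v,f)$ of a name and a fact. Transmit in it if $v=i$ and $f\in H_i$.
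5. Call window $(v,f)$ *expected* if $v$ is adjacent to $i$ in $H_i$ and $f\in H_i$. Become alarmed unless the measured load is above $2/3$ in every expected window and below $1/3$ in every other window of step 4.

With compliance, distinct names and accurate measurements, every node learns the true network and no alarm occurs. A deviator can corrupt the flood, but steps 4 and 5 limit the result.

**Lemma 2.** *Let $k$ behave arbitrarily. Suppose that the honest nodes have distinct names, measure accurately, and finish Algorithm 1 without alarm. Then:*

1. *Adjacent honest nodes hold the same map.*
2. *There is a set $S$ of names, none of them honest, with the following property. The neighbors of each honest $i$ in $H_i$ are its honest neighbors in $G$, together with $S$ if $i\in I_k$.*
3. *If $S\ne\emptyset$, all honest nodes hold one map, which is a replacement of $k$ with front $S$.*

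*Proof:* Under the hypotheses, an honest node expects a window exactly when its true load there exceeds $1/2$.

Let $i$ and $j$ be adjacent honest nodes. For $f\in H_j$, window $(j,f)$ has true load 1 at $i$. Hence $H_j\subseteq H_i$, and $j$ is adjacent to $i$ in $H_i$. Symmetry gives the first claim.

Let $S_i$ be the set of names adjacent to $i$ in $H_i$ that are not honest neighbors of $i$ in $G$. Suppose that $v\in S_i$. For each $f\in H_i$, window $(v,f)$ has true load above $1/2$ at $i$, although no honest neighbor of $i$ transmits in it. Thus $i\in I_k$, and $k$ transmits in more than half of that window. Every $j\in I_k$ must therefore expect it. This shows that

$$v\in S_i\ \Longrightarrow\ i\in I_k,\ \text{ and }\ H_i\subseteq H_j\ \text{ and }\ vj\text{ is an edge of }H_j\ \text{ for all } j\in I_k. \tag{3}$$

Maps have no loops, so $v\notin I_k$. Every component of $G-k$ meets $I_k$, so the first claim and (3) give $H_i\subseteq H_j$ for every honest $j$.

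If $v$ were honest, $H_v$ would contain the edge $vi$, which is absent from $G$. Then $i\in S_v$, and (3) would give $v\in I_k$, a contradiction. So $v$ is not honest, and (3) places $v$ in $S_j$ for every $j\in I_k$. Thus $S_j$ is one set $S$ for all $j\in I_k$ and is empty for the other honest nodes. This is the second claim.

If $S\ne\emptyset$, (3) applies to every $i\in I_k$. All neighbors of $k$ then hold the same map, and hence so do all honest nodes. This map contains the true type of each honest node, and the second claim determines all edges at honest nodes. It is therefore a replacement with front $S$. ∎

### C. A Sensor Testing Algorithm

It remains to enforce (1). A node transmits secret random bits and asks a set of its supposed neighbors what they sensed. Every set is tested separately, so one of the tests involves the front alone.

**Algorithm 2: Testing the claimed sensors**

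For each name $j$ and each nonempty set $S$ of at most $N$ other names, perform steps 1–3. We call them the *challenge* $(j,S)$.

1. For $R$ slots, the node named $j$ transmits according to independent fair bits $\xi_1,\dots,\xi_R$. All other nodes are silent.
2. Flood over the messages "$s$ read $y$ in slot $r$", for $s\in S$. Initially each node named in $S$ holds its own readings, and the other nodes hold nothing.
3. If $S$ consists of neighbors of $j$ in $H_j$, node $j$ becomes alarmed unless all of the following hold:
   - its measured load in step 1 is at most $\delta$;
   - the messages specify exactly one vector $z_r=(z_{r,s})_{s\in S}$ of readings for each $r$;
   - the empirical law of $(\xi_r,z_r)$ is within total variation distance $\delta$ of $\nu(\xi,z)=\frac12\prod_{s\in S}W_s(z_s|\xi)$, where the sensors are those listed in $H_j$.

After the last challenge, stay silent for $N$ windows, and become alarmed as soon as a measured load exceeds $1/2$.

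**Lemma 3.** *There is $\delta>0$, depending only on $\mathscr G$, with the following property. Suppose that Lemma 2 applies with $S\ne\emptyset$ and that no channel satisfies (1). Fix $j\in I_k$ and any history in which no honest node is alarmed when challenge $(j,S)$ begins. The conditional probability that this challenge raises no alarm tends to zero as $R\to\infty$, uniformly in the history, in $L$, and in the strategy of $k$.*

*Proof:* The laws $\frac12\sum_yW_k(y|\xi)\Gamma(z|y)$, as $\Gamma$ varies, form a compact convex set that does not contain $\nu$. By separation, there are a function $\phi(\xi,z)\in[0,1]$ and $\gamma>0$ with $\mathrm E_\nu\phi\ge c+\gamma$, where $c$ is the largest mean of $\phi$ over this set. Only finitely many combinations of sensors occur, so one $\gamma$ serves for all. Set $\delta=\gamma/6$.

Let $(\xi,Y)$ have law $\frac12W_k(Y|\xi)$, and put

$$\psi(y)=\max_z \mathrm E[\phi(\xi,z)\mid Y=y].$$

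Then $\psi\ge0$ and $\mathrm E\psi(Y)=c$.

In slot $r$ of step 1 we have $b_k=\xi_r$. We may therefore draw independent copies $(\xi_r,Y_r)$ in advance, and show $k$ the value $Y_r$ if it is silent and $\xi_r$ if it transmits. Let $Q$ be the set of slots of step 1 in which $k$ transmits. Let $\mathcal F$ be generated by all the $Y_r$, the coins of $k$, the set $Q$, the bits $(\xi_r)_{r\in Q}$, and the independent randomness that drives the sensors during step 2.

No honest node is named in $S$. Honest nodes thus enter the flood without messages and use nothing from step 1 during it. Hence the reports $z_r$ received by $j$ are $\mathcal F$-measurable. If they are malformed, the challenge fails, and we define them arbitrarily.

Given the $Y_r$ and the coins, each event $\{Q=Q_0,\ \xi_{Q_0}=\zeta\}$ depends only on $\xi_{Q_0}$, because $k$ decides whether to transmit before it sees the current bit. So, given $\mathcal F$, the bits $\xi_r$ with $r\notin Q$ are independent, and each has its posterior law given $Y_r$. Two applications of Hoeffding's inequality show that, except with probability $2e^{-2R\delta^2}$,

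$$\frac1R\sum_r\phi(\xi_r,z_r)\le\frac1R\sum_r\psi(Y_r)+\delta+\frac{|Q|}R\le c+2\delta+\frac{|Q|}R. \tag{4}$$

The true load of $j$ in step 1 is $|Q|/R$. Except with exponentially small probability, passing the load test implies $|Q|/R\le2\delta$. The average in (4) is then at most $c+4\delta$. Passing the last test requires it to be at least $c+\gamma-\delta=c+5\delta$. ∎

### D. Channel Access and Global Convergence

Fix $\lambda\in(0,1)$ and $D\ge2^N/\lambda$. For each map $H$, fix a list $A_1^H,\dots,A_D^H$ of node sets whose empirical distribution is within total variation distance $\lambda$ of $\mu_H$.

A deviator might transmit out of turn while each of its neighbors already hears another node. To expose this, scheduled nodes skip slots at random. Each node then compares its idle frequency, the contention signal of [1], with the value conjectured from its map.

**Algorithm 3: Monitored channel access (at node $i$)**

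For $d=1,\dots,D$, use a window of length $L'$ and let $A=A_d^{H_i}$.

1. If $i\in A$, transmit in each slot independently with probability $1-\lambda$. Otherwise stay silent.
2. Let $m$ be the number of neighbors of $i$ in $H_i$ that belong to $A$. Become alarmed if one minus the measured load is below $\lambda^m-\lambda^{N+1}/2$.

**Lemma 4.** *Let $\mathscr G$ be finite, let $\mu$ satisfy (2), and let $0<\eta\le1$. The parameters can be chosen so that, in one epoch on any $G\in\mathscr G$:*

1. *under compliance, the expected total variation distance between the empirical distribution and $\mu_G$ is at most $\eta$;*
2. *no strategy gives a deviator $k$ an expected throughput above $u_k(\mu_G)+\eta$.*

*Proof:* Take $\lambda=\eta/(N+8)$ and $M\ge N^2/\lambda$, so that names collide with probability at most $\lambda$. Choose the remaining parameters in the following order.

- Choose $R$ so that the probability in Lemma 3 is at most $\lambda$, and so that compliant nodes with correct maps and floods pass all challenges with probability at least $1-\lambda$. This is possible because their pairs $(\xi_r,z_r)$ are independent with law $\nu$.
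- Choose $L$ so that all honest measurements in windows of length $L$ are accurate with probability at least $1-\lambda$. The number of these windows does not depend on $L$.
- Choose $L'$ so that Algorithms 1 and 2 fill at most a fraction $\lambda$ of the epoch, and so that the estimates below for Algorithm 3 fail with total probability at most $\lambda$.

Under compliance, the statistic in step 2 of Algorithm 3 concentrates at $\lambda^m$. With probability at least $1-4\lambda$, all maps are correct and no alarm occurs. Algorithms 1 and 2, the rounding of the list and the skipped slots add at most $\lambda$, $\lambda$ and $N\lambda$ to the expected distance. This proves the first claim.

Now let $k$ deviate. If an honest node is alarmed by the end of the challenges and measurements are accurate, the $N$ silent windows carry the alarm through its component of $G-k$ to a neighbor of $k$. By Lemmas 2 and 3, except with probability $3\lambda$, Algorithm 3 starts in one of three cases:

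- (A) a neighbor of $k$ is alarmed;
- (B) Lemma 2 applies with $S=\emptyset$;
- (C) Lemma 2 applies, and the common map $H$ is an impersonation with front $S$.

In case (A), node $k$ earns nothing. In the other cases, fix $i\in I_k$ and classify the windows by $A=A_d^{H_i}$.

Suppose that $A\cap S=\emptyset$. The $m$ scheduled neighbors of $i$ are then true honest neighbors holding the same map. Each is silent with conditional probability at most $\lambda$, whether or not it is alarmed. Given the past and the current action of $k$, the channel of $i$ is idle with probability at most $\lambda^m$ if $k$ is silent, and with probability zero otherwise. Let $x$ be the fraction of the window in which $k$ transmits. By the Azuma–Hoeffding inequality, except with probability exponentially small in $L'$, the statistic of $i$ is at most

$$\lambda^m(1-x)+\lambda^{N+1}/2.$$

If $x>\lambda$, node $i$ becomes alarmed. So $k$ earns at most $\lambda$ in all but at most one of these windows.

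Suppose that $A$ meets both $S$ and $I_k$. A neighbor of $k$ then transmits with probability at least $1-\lambda$ in each slot, so $k$ earns at most $\lambda$ in expectation.

The remaining windows have $A\cap S\ne\emptyset$ and $A\cap I_k=\emptyset$. They occur only in case (C), and by (2) their fraction is at most $u_k(\mu_G)+\lambda$.

Adding the exceptional events and the time spent in Algorithms 1 and 2 bounds the expected throughput by $u_k(\mu_G)+7\lambda+1/D\le u_k(\mu_G)+\eta$. ∎

*Proof of sufficiency in Theorem 1:* Enumerate $\mathscr G$. Let $\pi_n$ be the epoch given by Lemma 4 for the first $n$ networks (or all of them, if there are fewer) and $\eta=1/n$. Let $T_n$ be its length. A node whose type does not occur in those networks stays silent in $\pi_n$.

In epoch $e$, the nodes erase their memory and run $\pi_{n(e)}$, where $n(e)$ is the largest $n\le e$ with $T_n\le e^{1/4}$. If there is no such $n$, the epoch is one silent slot. Then $n(e)\to\infty$, and the epoch lengths satisfy $1\le\ell_e\le e^{1/4}$.

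Fix $G$. Lemma 4 applies to every sufficiently late epoch, conditionally on any past. The expected number of successes of a deviator in such an epoch is at most $\ell_e(u_k(\mu_G)+1/n(e))$. The early epochs and the last incomplete epoch are negligible, so summation gives the uniform bound.

Under compliance, let $X_e$ be $\ell_e$ times the total variation error in epoch $e$. These variables are independent, $0\le X_e\le e^{1/4}$, and $\mathrm EX_e=o(\ell_e)$. Since $\sum_e\mathrm{Var}(X_e)/e^2<\infty$, Kolmogorov's strong law gives $\sum_{e\le E}X_e=o(\sum_{e\le E}\ell_e)$ almost surely. The empirical distribution therefore converges to $\mu_G$. ∎

**Remark 1.** Since every epoch starts afresh, both guarantees also hold after any finite history. An accidental alarm has no long-run cost, and signaling occupies a vanishing fraction of the slots.

## IV. Throughput in Homogeneous and Heterogeneous Networks

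### A. Imperfect Sensing

Define the *weight* of a sensor as its Bhattacharyya distance,

$$w(W)=-\log\sum_y\sqrt{W(y|0)W(y|1)}.$$

It is positive, and it is finite exactly when $W$ is imperfect.

**Lemma 5.** *Condition (1) implies $\sum_{s\in S}w(W_s)\le w(W_k)$.*

*Proof:* By (1) and the Cauchy–Schwarz inequality, for every $z$,

$$\prod_{s\in S}\sqrt{W_s(z_s|0)W_s(z_s|1)}\ \ge\ \sum_y\Gamma(z|y)\sqrt{W_k(y|0)W_k(y|1)}.$$

Sum over $z$ and take logarithms. ∎

Lemma 5 limits the front, but a node can still invent an arbitrary network behind the front. We show next that utility maximization makes this unprofitable.

A *utility* is a continuous, strictly increasing, strictly concave function $U:[0,1]\to[-\infty,\infty)$. Given utilities $U_v$, a schedule is *optimal* if it maximizes $\sum_vU_v(u_v)$. The optimal value is finite and the optimal throughput vector is unique. When utilities depend only on types, averaging over automorphisms gives an invariant optimal schedule.

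**Lemma 6.** *Let $H$ be a replacement of $k$ in $G$, where $P$ may be empty. Suppose that either*

- *$|S|\le1$ and all nodes have the same utility, or*
- *$U_v=w_v\log$ with positive weights satisfying $\sum_{s\in S}w_s\le w_k$.*

*Then any optimal schedules $\mu_G$ and $\mu_H$ satisfy $\mu_H\{A:A\cap I_k=\emptyset\}\le u_k(\mu_G)$.*

*Proof:* Write $t=u_k(\mu_G)$ and $t'=\mu_H\{A\cap I_k=\emptyset\}$, and suppose that $t'>t$. Let $X$ and $X'$ be the total utility of the nodes of $G-k$ under $\mu_G$ and $\mu_H$, respectively.

Schedule $G-k$ as in $\mu_H$, and add $k$ whenever $I_k$ is silent. This is a schedule of $G$ that gives $k$ throughput $t'\neq t$. Uniqueness of the optimum yields

$$X'+U_k(t')<X+U_k(t). \tag{5}$$

Let $q=\mu_H\{A\cap S\neq\emptyset\}$, so that $q\le t'$. Put $\rho=1$ if $q\le t$, and $\rho=t/q$ otherwise. Draw the set of transmitting phantoms from $\mu_H$, and delete all members of $S$ from it with probability $1-\rho$. The resulting set $B$ meets $S$ with probability at most $t$. It can thus be coupled with $A\sim\mu_G$ so that it meets $S$ only when $k\in A$. Then $(A\setminus\{k\})\cup B$ is independent in $H$.

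Compared with $\mu_H$, this schedule multiplies the throughputs in $S$ by $\rho$ and preserves those in $P\setminus S$. If $\rho=1$, the phantoms lose no utility. Otherwise they lose $U_k(q)-U_k(t)$ under the first hypothesis, and $\sum_{s\in S}w_s\log(q/t)$ under the second. In every case the loss is at most $U_k(t')-U_k(t)$. Optimality of $\mu_H$ gives $X-X'\le U_k(t')-U_k(t)$, which contradicts (5). ∎

**Theorem 7.**

1. *Suppose that, in each network of $\mathscr G$, all nodes have the same imperfect sensor. For every utility $U$, any operating rule consisting of schedules that maximize $\sum_kU(u_k)$ is sustainable. So is independent random access with $p_k=1/(1+d_k)$.*
2. *The same conclusions hold for arbitrary sensors if each node's type includes its degree.*
3. *Suppose that all sensors in $\mathscr G$ are imperfect, but possibly different. Any operating rule consisting of schedules that maximize $\sum_kw(W_k)\log u_k$ is sustainable.*

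*Proof:* In part 1, Lemma 5 forces $|S|=1$ in every impersonation. In part 2, a neighbor of $k$ has the same type, and hence the same degree, in $G$ and $H$. This again forces $|S|=1$. In both cases Lemma 6 gives (2) for the optimal schedules.

For independent access, $S=\{s\}$ implies that the nodes of $I_k$ keep their degrees and that $d_s\ge d_k$. The left side of (2) is $p_s\prod_{i\in I_k}(1-p_i)$, which is at most $p_k\prod_{i\in I_k}(1-p_i)$.

In part 3, Lemmas 5 and 6 give (2) directly. Theorem 1 completes the proof. ∎

**Remark 2.** The probabilities $1/(1+d_k)$ form the proportionally fair Aloha point [21]. This is the equal-weight Pareto point of the ad-hoc model in [1].

**Remark 3.** For $U=\log$, the optimal schedule gives $u_k\ge1/(1+d_k)$. To see this, add $k$ to every scheduled set and remove its neighbors. If the network has $n$ nodes, the first-order optimality condition in this direction reads $1/u_k+(n-1-d_k)\le n$. Identical imperfect sensors thus guarantee $1/(\Delta+1)$ at maximum degree $\Delta$. In a single cell, even obedient nodes cannot all do better.

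### B. Perfect Sensing

**Theorem 8.** *Let $\mathscr G$ consist of all networks whose nodes have the same perfect sensor and no side information.*

1. *Every sustainable rule gives each node of the complete graph on $\Delta+1$ nodes a throughput of at most $2^{-\Delta}$.*
2. *Some sustainable rule gives every node of every network at least $2^{-\Delta}$, where $\Delta$ is the maximum degree of that network.*

*Proof:* For a perfect sensor, (1) holds for every front.

Let $a_n$ be the common throughput in the complete graph on $n$ nodes. Replacing a node by two adjacent front nodes produces the complete graph on $n+1$ nodes. The successes of the two phantoms are disjoint events, so (2) gives $2a_{n+1}\le a_n$. Since $a_2\le1/2$, the first claim follows.

For the second claim, put $\Delta_k=\max_{i\in I_k}d_i$ and $\tau_k=2^{-\Delta_k}$. Every $i\in I_k$ has $\Delta_i\ge d_k$, so

$$\tau_k+\sum_{i\in I_k}\tau_i\le\tfrac12+d_k2^{-d_k}\le1.$$

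We can therefore give the nodes, one at a time, subsets of $[0,1]$ of measure $\tau_k$, with adjacent nodes receiving disjoint subsets. A uniform point of $[0,1]$ defines a schedule with throughputs $\tau_k\ge2^{-\Delta}$. Average it over automorphisms.

An impersonation with $|S|=m$ raises the degree of every node of $I_k$ by $m-1$. Each front node then has throughput at most $2^{1-m}\tau_k$. The left side of (2) is at most $m2^{1-m}\tau_k\le\tau_k$, and Theorem 1 applies. ∎

## V. Finite-Horizon Performance

Theorems 7 and 8 show a discontinuity at zero noise. We now measure the time needed to exploit a small amount of noise, and we drop the assumption that nodes know their sensors exactly.

Fix $N\ge3$, $0<\varepsilon\le1/32$, $0<\eta\le1/36$, and a common utility $U$. Consider all networks with at most $N$ nodes and binary sensors satisfying

$$32\varepsilon^2\le W_k(1|0)\le\varepsilon,\qquad W_k(0|1)\le\varepsilon. \tag{6}$$

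The sensors may differ. The nodes know $N$ and $\varepsilon$, but not their own error probabilities, and they have no side information. Let $\tau^G$ be the optimal throughput vector. Call a protocol of length $T$ *$\eta$-enforcing* if, in each such network, every node $k$ has expected throughput at least $\tau_k^G-\eta$ under compliance and at most $\tau^G_k+\eta$ under any unilateral deviation of its own.

**Theorem 9.** *For an absolute constant $C$, an $\eta$-enforcing protocol exists whenever*

$$T\ge C\,N^7\eta^{-4}\varepsilon^{-2}\log^2\frac{N}{\eta\varepsilon}.$$

*Every $\eta$-enforcing protocol has $T\ge\varepsilon^{-2}/1920$.*

*Proof:* For existence, use one epoch with three changes.

- Treat all nodes as having one type, and measure load by averaging the raw observations. The bias is at most $\varepsilon\le1/32$, so accuracy still fails with probability exponentially small in $L$. Lemma 2 is unchanged.
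- Challenge only sets of two names. Let $n_b$ be the number of slots with $\xi_r=b$ for which both report "busy". The challenge passes if the reports are well formed, the measured load is at most $1/8$, $n_1\ge3R/8$, and $n_0\le\varepsilon^2R$.
- Replace Algorithm 3 by cycling through a list of independent sets, one slot per set, with no skipping and no test.

For a compliant pair, $n_1$ and $n_0$ are binomial, with means at least $\frac12(31/32)^2R$ and at most $\varepsilon^2R/2$. The mean measured load is at most $1/32$. By Chernoff's bound, the challenge fails with probability $O(e^{-c\varepsilon^2R})$ for an absolute $c>0$.

For a pair of front phantoms challenged by $j\in I_k$, define $Q$ and $\mathcal F$ as in Lemma 3. Except with probability exponentially small in $R$, passing the load test implies $|Q|\le R/4$. The condition on $n_1$ then requires at least $R/8$ slots outside $Q$ with two busy reports. This set of slots is $\mathcal F$-measurable.

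Given $\mathcal F$, the bits in these slots are independent. By (6), either reading leaves posterior probability at least $16\varepsilon^2$ on $\xi_r=0$. These slots therefore contribute at least $2\varepsilon^2R$ to the conditional mean of $n_0$, and $n_0\le\varepsilon^2R$ has conditional probability at most $e^{-\varepsilon^2R/4}$. A front with two or more members is thus detected with high probability.

We may now take

$$M=O(N^2/\eta),\qquad R=O\big(\varepsilon^{-2}\log(N/\eta)\big),\qquad L=O\big(\log(N/(\eta\varepsilon))\big),$$

so that all exceptional events have total probability at most $\eta/4$. Algorithms 1 and 2 use $O(M^3NRL)$ slots.

By Carathéodory's theorem, each map has an optimal schedule supported on at most $N+1$ sets. Lists of a common length $D=O(N^2/\eta)$ approximate these schedules within total variation distance $\eta/(4N)$. For the stated $T$, Algorithms 1 and 2 and the last incomplete cycle occupy at most $\eta T/4$ slots. This proves the guarantee under compliance.

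Outside the exceptional events, a deviator either has an alarmed neighbor or is in the situation of Lemma 2 with $|S|\le1$. It can succeed only when no node of $I_k$ is scheduled. If $|S|=1$, Lemma 6 bounds the fraction of such slots in a cycle by $\tau_k^G+\eta/4$.

If $S=\emptyset$, each component of $G-k$ holds itself as its map, because maps are connected. Correcting the lists one component at a time shows that their joint empirical law is within $\eta/4$ of a law that is optimal on every component. Such a law is an optimal schedule of $G-k$, so Lemma 6 with $P=\emptyset$ gives the same bound. This proves existence.

For the lower bound, give every sensor false alarm probability $a=32\varepsilon^2$ and no missed detections. In the two-node network, let one node simulate two adjacent phantoms and give both its own reading when both are silent.

Until a false alarm occurs, this play coincides with error-free compliant play on the triangle. The same is true of noisy compliant play on the triangle. The two noisy plays can therefore be coupled to agree except with probability $2aT+3aT$. Optimal throughputs are $1/2$ on the edge and $1/3$ on the triangle, so

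$$2\left(\tfrac13-\eta\right)-5aT\le\tfrac12+\eta.$$

Since $\eta\le1/36$, we obtain $5aT\ge1/12$, which is the stated bound. ∎

**Remark 4.** The dependence on $\varepsilon$ is optimal up to logarithmic factors. The powers of $N$ and $\eta$ have not been optimized. The bound counts slots and excludes the computation of an optimal schedule.

## VI. Conclusion

We have characterized the operating rules that anonymous selfish nodes can sustain against unilateral deviations when the interference graph is symmetric and unknown. Such a rule is sustainable exactly when impersonation is unprofitable. Independent sensing errors limit impersonation, so identical imperfect sensors sustain utility-optimal throughput. Perfect sensors without side information guarantee only $2^{-\Delta}$. Coalitions of deviators, asymmetric interference, correlated sensing errors and exact equilibrium under discounting are not covered, and they remain open.

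## References

[1] Y. Su and M. van der Schaar, "Dynamic conjectures in random access networks using bio-inspired learning," arXiv:0903.0094, 2009.

[2] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. Networking*, vol. 18, 2010.

[3] J. Liu, Y. Yi, A. Proutiere, M. Chiang, and H. V. Poor, "Convergence and tradeoff of utility-optimal CSMA," arXiv:0902.1996, 2009.

[4] M. Čagalj, S. Ganeriwal, I. Aad, and J.-P. Hubaux, "On selfish behavior in CSMA/CA networks," *Proc. IEEE Infocom*, 2005.

[5] A. Banchs, J. Ortin, A. Garcia-Saavedra, D. J. Leith, and P. Serrano, "Thwarting selfish behavior in 802.11 WLANs," arXiv:1311.6280, 2013.

[6] K. T. Phan, J. Park, and M. van der Schaar, "Near-optimal deviation-proof medium access control designs in wireless networks," arXiv:1006.3782, 2010.

[7] F. Nava and M. Piccione, "Efficiency in repeated games with local interaction and uncertain local monitoring," *Theoretical Economics*, vol. 9, 2014.

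[8] J. R. Douceur, "The Sybil attack," *Proc. IPTPS*, 2002.

[9] Y. Afek, S. Rafaeli, and M. Sulamy, "Cheating by duplication: Equilibrium requires global knowledge," arXiv:1711.04728, 2017.

[10] B. Mazorra and N. Della Penna, "The cost of Sybils, credible commitments, and false-name proof mechanisms," arXiv:2301.12813, 2023.

[11] J. Newsome, E. Shi, D. Song, and A. Perrig, "The Sybil attack in sensor networks: Analysis & defenses," *Proc. IPSN*, 2004.

[12] S. Gilbert, C. Newport, and C. Zheng, "Who are you? Secure identities in ad hoc networks," *Proc. DISC*, 2014.

[13] Y. Liu, D. R. Bild, R. P. Dick, Z. M. Mao, and D. S. Wallach, "The Mason test: A defense against Sybil attacks in wireless networks without trusted authorities," arXiv:1403.5871, 2014.

[14] R. Radner, "Repeated principal-agent games with discounting," *Econometrica*, vol. 53, 1985.

[15] J. Hörner, S. Lovo, and T. Tomala, "Belief-free equilibria in games with incomplete information: Characterization and existence," *J. Economic Theory*, vol. 146, 2011.

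[16] A. Cornejo and F. Kuhn, "Deploying wireless networks with beeps," *Proc. DISC*, 2010.

[17] M. S. Khan, S. S. Naqvi, and N. H. Vaidya, "Exact Byzantine consensus on undirected graphs under local broadcast model," *Proc. ACM PODC*, 2019.

[18] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[19] Y. Kong and G. Schoenebeck, "An information theoretic framework for designing information elicitation mechanisms that reward truth-telling," *ACM Trans. Economics and Computation*, vol. 7, 2019.

[20] M. Bara, "Epistemic Sybil resistance: Multiplying AI agents without multiplying evidence," arXiv:2609.01873, 2026.

[21] K. Kar, S. Sarkar, and L. Tassiulas, "Achieving proportional fairness using local information in Aloha networks," *IEEE Trans. Automatic Control*, vol. 49, 2004.
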